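# Steering an Integrator Chain Around a Ball: Global Optimality of Sequential Convex Programming for Rest-to-Rest Transfers

Claude

*Autonomous unpublished manuscript*

**Sequential convex programming (SCP) replaces a spherical keep-out zone by tangent half-spaces, and its usual guarantee is convergence to a Karush–Kuhn–Tucker (KKT) point. This paper asks whether it finds the best way around the ball. The setting is a rest-to-rest transfer past one ball, with avoidance imposed at the grid times, integrator-chain dynamics of any order, and stage costs that are convex and increasing in the squared input norm. Every KKT trajectory is shown to be planar. In dimension three or more, every local minimizer is global; under a thrust bound, this holds for those that are strict or satisfy a Slater condition. If the start and goal subtend an angle $2\theta<\pi$ at the center and the first subproblem is feasible, SCP started from the straight line multiplies the gap to the global optimum by at most $\sin^2\theta$ at each later iteration. In three dimensions, with the energy cost and no thrust bound, every other convex body produces a nonglobal local minimizer for some endpoints on all fine grids.**

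## Nomenclature

| Symbol | Meaning |
|---|---|
| $a,b$ | Initial and terminal positions |
| $d$ | Dimension of the workspace |
| $G$ | Green's matrix |
| $J,J^*$ | Cost and its global minimum |
| $r$ | Order of the dynamics |
| $R$ | Radius of the ball |
| $S$ | Number of sign changes |
| $T$ | Number of time steps |
| $U$ | Thrust bound |
| $w$ | SCP iteration |
| $W_j$ | Input weights |
| $Z$ | Scalar trajectories with zero boundary states |
| $2\theta$ | Angle between $a$ and $b$ |

## I. Introduction

Collision avoidance makes trajectory optimization nonconvex even when the dynamics are linear. Foust, Chung, and Hadaegh [1], following [2], replace a ball by one tangent half-space per time step and iterate. Their test case takes a quadrotor past a single sphere, and their methods return different detours, one of which swings out of the plane of the figure. This raises three questions. Can a stationary trajectory twist around a ball? Can a local method be trapped on an inferior detour? How fast does the tangent iteration approach the best one?

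The iteration is a form of the convex-concave procedure, whose general theory concerns stationary points [3–5]. Rates for related schemes follow from Kurdyka–Łojasiewicz assumptions [6]. Two recent papers address global optimality. Graesdal et al. [7] show that a semidefinite relaxation for spherical obstacles is tight exactly when extra space dimensions do not lower the cost. The closest work is that of Kamm, Terpin, and D'Andrea [8], who characterize minimum-acceleration motion in continuous time for two robots whose relative position avoids a ball. They certify a stationary trajectory as globally optimal when its contact points lie in an open hemisphere and the obstacle-free motion lies in the corresponding half-space at the contact times. Such a certificate does not by itself exclude other local minimizers or give a convergence rate.

This paper answers the three questions for rest-to-rest transfers of integrator chains of every order, on every grid with more steps than the order:

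- KKT trajectories are planar (Theorem 1).
- In dimension at least three, local minimizers are global, subject to a qualification when thrust is bounded (Theorem 2).
- When the straight line misses the center and gives a feasible first subproblem, SCP converges to the global optimum at a rate depending on one angle alone (Theorem 3).
- For the energy cost without a thrust bound, the absence of nonglobal local minimizers characterizes the ball among convex bodies in $\mathbb R^3$ (Theorem 4).

To the author's knowledge, these statements are new. Three ingredients are not. Counting sign changes to obtain positive Green's functions and simple eigenvalues is classical oscillation theory [9, 10]. Deducing global optimality from an unused dimension comes from low-rank semidefinite programming [11, 12], where the general guarantees need a dimension of the order of the square root of the number of constraints [13]. Finally, inequalities (14) and (15) below are sampled, higher-order counterparts of the certificate in [8].

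Section II states the problem and Section III the algorithm. Section IV proves the results for the ball. Section V shows what fails for other obstacles and for a moving start, and Section VI concludes.

## II. Problem Statement

Fix $d\ge2$, $r\ge1$, and a grid $0=t_0<\dots<t_T=t_f$ with $T>r$. Let $I_j=(t_j,t_{j+1})$ and $D=d/dt$. A *trajectory* is a $C^{r-1}$ solution of

$$P(D)\dot x=u_j\ \text{ on } I_j,\qquad P(D)=(D+\gamma_1)\cdots(D+\gamma_{r-1}),\tag{1}$$

where the inputs $u_j$ are constant and the $\gamma_i$ are fixed real numbers. It is *rest-to-rest* if its derivatives of orders $1,\dots,r-1$ vanish at both ends. We write $x_k=x(t_k)$, and $u_j[x]$ for the inputs of $x$. Unless stated otherwise, $j$ runs over $0,\dots,T-1$ and $k$ over $1,\dots,T-1$.

The ball has center $0$ and radius $R>0$. Let $\|a\|,\|b\|\ge R$ and $U\in(0,\infty]$. All vector norms are Euclidean.

**Problem 1** (Non-Convex Program). Over rest-to-rest trajectories in $\mathbb R^d$ from $a$ to $b$,

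$$\text{minimize}\quad J(x)=\sum_j\mathcal F_j\big(\tfrac12\|u_j\|^2\big)\quad\text{subject to}\tag{2}$$

$$\|u_j\|\le U,\qquad \|x_k\|\ge R.\tag{3}$$

Each $\mathcal F_j$ is convex and $C^1$ on $[0,\infty)$, with $\mathcal F_j'>0$. Hence $J$ is strongly convex in the inputs.

**Example 1** (Dynamics and Costs). The *energy cost* $\frac12\int\|u\|^2dt$ corresponds to $\mathcal F_j(s)=(t_{j+1}-t_j)s$. With all $\gamma_i=0$, the orders $r=2,3,4$ give minimum acceleration, jerk, and snap. The last is a standard planning model for quadrotors [14]. Nonzero $\gamma_i$ represent linear drag and actuator lag.

## III. Convex Optimization with Tangent Half-Spaces

### A. Sequential Convex Programming

**Problem 2** (Convex Subproblem). Given nonzero nominal samples $\bar x_k$, solve Problem 1 with the constraints $\|x_k\|\ge R$ replaced by

$$n_k\cdot x_k\ge R,\qquad n_k=\bar x_k/\|\bar x_k\|.\tag{4}$$

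**Method 1** (SCP with Tangent Half-Spaces).

1. Choose nonzero samples $x_k^{(0)}$.
2. For $w=0,1,\dots$, let $x^{(w+1)}$ solve Problem 2 with $\bar x_k=x_k^{(w)}$.

If the first subproblem is feasible, then each $x^{(w)}$ with $w\ge1$ is uniquely defined and is feasible for Problem 1 and for the next subproblem.

This is Method 1 of [1] with the constraint (57) of that paper. The shrinking trust region and constraint tightening of their corrected method are omitted. Those devices control linearization error in the dynamics, which is absent here.

### B. Optimality Conditions

Let $Z$ be the space of scalar rest-to-rest trajectories with $z_0=z_T=0$. For positive weights $W_j$, put

$$\langle y,z\rangle_W=\sum_jW_j\,u_j[y]\,u_j[z],\qquad \|h\|_W^2=\sum_jW_j\|u_j[h]\|^2 .$$

The first expression is an inner product on $Z$. A scalar or vector trajectory $x$ *carries the loads* $p_k$ if

$$\langle x,z\rangle_W=\sum_kp_kz_k\qquad\text{for all }z\in Z.\tag{5}$$

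A feasible $x$ is a KKT point of Problem 1 if there are multipliers $\mu_k,\kappa_j\ge0$, zero at inactive ball and thrust constraints respectively, such that $x$ carries the loads $\mu_kx_k$ for the weights

$$W_j=\mathcal F_j'\big(\tfrac12\|u_j\|^2\big)+\kappa_j.\tag{6}$$

Suppose that $x$ carries loads $p_k$ for the weights (6). If $x'$ has the same boundary states and obeys the thrust bound, convexity of $\mathcal F_j$ gives

$$J(x')-J(x)\ge\tfrac12\sum_jW_j\big(\|u_j'\|^2-\|u_j\|^2\big)=\sum_kp_k\cdot(x_k'-x_k)+\tfrac12\|x'-x\|_W^2.\tag{7}$$

**Definition 1** (Regular Trajectory). A feasible $x$ is *regular* if Problem 2 with nominal $x$ has a feasible point with all $\|u_j\|<U$. When $U=\infty$, every feasible trajectory is regular.

A finite thrust bound will sometimes be replaced by the penalized cost

$$J_N=J+N\sum_j\big(\|u_j\|^2-U^2\big)_+^2,\tag{8}$$

which again has the form (2).

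## IV. Convergence and Optimality of SCP

### A. Sign Changes

Let $S(f)$ be the number of strict sign changes of a finite sequence or a piecewise analytic function, with $S(0)=-1$. Suppose that $f\not\equiv0$ is also continuous and vanishes at $i\in\{0,1,2\}$ ends of $[0,t_f]$. Comparing successive alternating values of $e^{\gamma t}f$ gives Rolle's inequality

$$S(\dot f+\gamma f)\ge S(f)+i-1.\tag{9}$$

Apply this once to each factor in (1). For a nonconstant scalar rest-to-rest trajectory $y$, we obtain

$$S(u[y])\ge S(\dot y)+r-1,\qquad\text{and}\qquad S(\dot y)\ge S(y)+1\ \text{ if }y\in Z.\tag{10}$$

By a dimension count, some nonzero input supported on $r$ intervals produces a rest-to-rest trajectory. By (10), this trajectory is monotone. The end positions of a rest-to-rest trajectory can therefore be assigned freely.

**Proposition 1** (Sign Changes of the Costate). *Let a scalar trajectory $y$ carry loads $p_k$. There is a unique sequence $\sigma_0,\dots,\sigma_{T-1}$, linear in $(y,p)$, such that $\sigma_{k-1}-\sigma_k=p_k$ and*

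$$\langle y,z\rangle_W=\sigma_{T-1}z_T-\sigma_0z_0+\sum_kp_kz_k\tag{11}$$

*for every scalar rest-to-rest $z$. If $y$ is rest-to-rest and nonconstant, then $S(\dot y)\le S(\sigma)$.*

*Proof.* On rest-to-rest trajectories, the functional $\langle y,z\rangle_W-\sum p_kz_k$ vanishes on $Z$. It is therefore a unique linear combination of $z_0$ and $z_T$, which defines $\sigma_0$ and $\sigma_{T-1}$. Testing with $z\equiv1$ gives $\sigma_0-\sigma_{T-1}=\sum p_k$, so the recursion is consistent. If $\sigma$ is viewed as the step function equal to $\sigma_j$ on $I_j$, the right side of (11) is $\int\sigma\dot z\,dt$.

Now let $z$ start at rest, with arbitrary inputs. By (11), $\langle y,z\rangle_W-\int\sigma\dot z\,dt$ is a linear function of $(\dot z,\dots,z^{(r-1)})(t_f)$. Let $\psi$ solve $P(-D)\psi=\sigma$. Integration by parts shows that $\int\psi\,u[z]\,dt-\int\sigma\dot z\,dt$ is also such a function. The boundary form is triangular and nondegenerate, so the terminal data of $\psi$ can be chosen to make the two functions equal. (For $r=1$, take $\psi=\sigma$.) Then

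$$W_ju_j[y]=\int_{I_j}\psi\,dt\qquad\text{for every }j.$$

Combining this with (10), and with (9) applied to the factors of $P(-D)$, gives

$$S(\dot y)+r-1\le S(u[y])\le S(\psi)\le S(\sigma)+r-1.\tag{12}$$

This proves the last claim. $\square$

**Proposition 2** (Positivity). *For any positive weights, the rest-to-rest trajectory from $a$ to $b$ that carries loads $p$ is unique, and*

$$x_k=x_k^0+\sum_lG_{kl}p_l,\qquad x^0(t)=a+\alpha(t)(b-a).\tag{13}$$

*Here $\alpha$ is nondecreasing from $0$ to $1$, and $G$ is symmetric with positive entries. Moreover, if $f\ge0$, $y>0$, and $y\ge Gf$ entrywise, then*

$$\|z\|_W^2\ge\sum_k\frac{f_k}{y_k}z_k^2\qquad\text{for all }z\in Z.\tag{14}$$

*Proof.* Let $E:Z\to\mathbb R^{T-1}$ be the sampling map. Uniqueness and (13) follow from (5), with $G=EE^*$ and with $\alpha$ the unloaded scalar transfer from $0$ to $1$. The sequence $\sigma$ of $\alpha$ is constant, so $\alpha$ is monotone by Proposition 1.

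If $z\in Z$ and $S(\dot z)=1$, then $|z|$ first rises and then falls. Such a $z$ cannot vanish at a grid time lying between two intervals with nonzero input.

Column $l$ of $G$ samples the element $z\in Z$ that carries a unit load at $l$. Its sequence $\sigma$ has one jump, so $S(\sigma)\le1$. If $z\ne0$, then $S(\dot z)\ge1$, and equality holds throughout (12). Hence $\sigma_0\ne0$, and $\psi\not\equiv0$ on $I_0$. If $u_0[z]$ were zero, $\psi$ would change sign inside $I_0$, giving $S(\psi)>S(u[z])$. Thus $u_0[z]\ne0$, and likewise $u_{T-1}[z]\ne0$. All interior samples of $z$ therefore have the sign of $z_l=\|z\|_W^2>0$. So each column of $G$ is zero or positive.

Since $T>r$, some nonzero $z\in Z$ has its input supported on $r+1$ consecutive intervals. By (10), all of these inputs are nonzero and $S(\dot z)=1$. Hence $E\ne0$, and some column is positive. By symmetry, all columns are.

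For (14), put $M=\operatorname{diag}(f_k/y_k)$. The nonnegative matrix $GM$ satisfies $GMy\le y$, so its spectral radius is at most one. The matrix $(M^{1/2}E)(M^{1/2}E)^*$ has the same nonzero eigenvalues. Thus $\|M^{1/2}E\|\le1$, which is (14). $\square$

### B. Optimality of Local Minimizers

We first show that a stationary trajectory cannot twist.

**Theorem 1** (Planarity of KKT Points). *Every KKT trajectory of Problem 1 lies in a plane through the center of the ball.*

*Proof.* We begin with a scalar statement, valid for any positive weights and any $\mu\ge0$:

$(*)$ *If $y\in Z$ carries the loads $p_k=\mu_ky_k$ and has $\sigma_0=0$, then $y=0$.*

Suppose that $y\ne0$. Then $\sigma\ne0$ by Proposition 1. A nonzero sequence that starts at zero has no more sign changes than its sequence of differences. Therefore

$$S(\sigma)\le S(p)\le S(y)\le S(\dot y)-1\le S(\sigma)-1,$$

which is impossible. This proves $(*)$.

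Let $x$ be a KKT trajectory, and collect the sequences of its coordinates into vectors $\sigma_j\in\mathbb R^d$. Applying (11) to each pair of coordinates gives

$$\sum_jW_ju_ju_j^{\mathsf T}-\sum_k\mu_kx_kx_k^{\mathsf T}=\sigma_{T-1}b^{\mathsf T}-\sigma_0a^{\mathsf T}.$$

The right side is therefore symmetric. It annihilates every $e\perp a,b$, and so does its transpose, which means that $(e\cdot\sigma_{T-1})b=(e\cdot\sigma_0)a$. If $a$ and $b$ are independent, it follows that $\sigma_0\in\operatorname{span}(a,b)$. In all cases, $V=\operatorname{span}(a,b,\sigma_0)$ has dimension at most two. For $e\perp V$, the trajectory $e\cdot x$ vanishes by $(*)$. $\square$

Statement $(*)$ also shows that, for fixed $W$ and $\mu$, the elements $z\in Z$ carrying the loads $\mu_kz_k$ form a space of dimension at most one. This lets us handle nonunique multipliers in the next proof.

**Theorem 2** (Local Minimizers Are Global). *Let $d\ge3$.*

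*(a) Every regular local minimizer of Problem 1 is global. In particular, every local minimizer is global when $U=\infty$.*

*(b) For every $U$, each sublevel set of $J$ in the feasible set is connected. In particular, every strict local minimizer is global.*

*Proof.* (a) Let $x$ be a regular local minimizer. For $z\in Z$ and $\xi\in Z^d$, put

$$A_j=\tfrac12u_j[z]^2+u_j\cdot u_j[\xi],\qquad C_k=\tfrac12z_k^2+x_k\cdot\xi_k.$$

For fixed $z$, consider the linear program in $\xi$ that minimizes $\sum_j\mathcal F_j'(\frac12\|u_j\|^2)A_j$, subject to $A_j\le0$ at active thrust constraints and $C_k\ge0$ at active ball constraints. Its dual feasible set is the polyhedron $\mathcal M$ of KKT multipliers $m=(\mu,\kappa)$. The dual objective is $\frac12B_m(z)$, where

$$B_m(z)=\|z\|_W^2-\sum_k\mu_kz_k^2.$$

Regularity supplies $\xi^0\in Z^d$ with $u_j\cdot u_j[\xi^0]<0$ and $x_k\cdot\xi_k^0\ge0$ at the respective active constraints. A large multiple of $\xi^0$ is feasible for the linear program. Adding a small multiple of $\xi^0$ to a feasible $\xi$ makes the thrust inequalities strict.

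First take $z=0$. If the optimal value were negative, some $x+\epsilon\xi$ would be feasible and cheaper than $x$ for all small $\epsilon>0$. Hence $\mathcal M\ne\emptyset$ by duality. By Theorem 1, there is a unit vector $e$ orthogonal to the whole trajectory.

Now take any $z$. The program does not involve $e\cdot\xi$, so assume $e\cdot\xi=0$. Along the curve $x+\epsilon ze+\epsilon^2\xi$:

- $\frac12\|x_k\|^2$ changes by $\epsilon^2C_k+\frac12\epsilon^4\|\xi_k\|^2$;
- $\frac12\|u_j\|^2$ changes by $\epsilon^2A_j+O(\epsilon^4)$.

A negative optimal value again contradicts local minimality. By duality, for each $z$ there is $m\in\mathcal M$ with $B_m(z)\ge0$.

We next find one multiplier that works for every $z$. Define

$$\rho(m)=\max_{0\ne z\in Z}\ \frac{\sum_k\mu_kz_k^2}{\|z\|_W^2}.$$

Testing the KKT condition with $\xi^0$ gives $\sum_jW_j\,u_j\cdot u_j[\xi^0]\ge0$, so $\kappa$ is bounded on $\mathcal M$. By Proposition 2, some $z\in Z$ has all interior samples positive, so $\rho(m)\to\infty$ as $\|\mu\|\to\infty$. Hence $\rho$ attains a minimum $\rho_*$ at some $m\in\mathcal M$.

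Suppose that $\rho_*>1$. The quadratic form $Q_m(z)=\rho_*\|z\|_W^2-\sum\mu_kz_k^2$ is positive semidefinite. Its null vectors carry the loads $\mu_kz_k/\rho_*$, so by $(*)$ they form a line $\mathbb R\hat z$. Choose $m'\in\mathcal M$ with $B_{m'}(\hat z)\ge0$. Then $Q_{m'}(\hat z)>0$, and $(1-s)Q_m+sQ_{m'}$ is positive definite for small $s>0$. This gives $\rho((1-s)m+sm')<\rho_*$, a contradiction.

Thus $B_m\ge0$ on $Z$. Extend $B_m$ to $Z^d$ by summing over coordinates. For every feasible $x'$, inequality (7) becomes

$$J(x')-J(x)\ge\tfrac12\sum_k\mu_k\big(\|x_k'\|^2-R^2\big)+\tfrac12B_m(x'-x)\ge0.\tag{15}$$

(b) First let $U=\infty$. We show that the set of global minimizers is connected. Take $x$ and $m$ as in (15). If $B_m$ is definite, $x$ is the only minimizer.

Otherwise the null space of $B_m$ is a line $\mathbb Rz$, and the sequence $\sigma$ of $z$ has $\sigma_0\ne0$. Evaluating $\langle z,x\rangle_W$ by both (5) and (11) gives $\sigma_{T-1}b=\sigma_0a$. Hence $a$ and $b$ lie on one line $\mathbb Re$, with $\|e\|=1$, and the components of $x$ orthogonal to $e$ are multiples of $z$. Choose $l$ with $\mu_lz_l\ne0$, normalize $z_l=1$, and put $y=e\cdot x$. By (15), every minimizer belongs to the family

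$$x'=(y-y_lz)e+z\eta,\qquad\|\eta\|=R.$$

On this family, each $\|x_k'\|^2$ and $\|u_j'\|^2$ is an affine function of $e\cdot\eta$. The minimizers therefore correspond to an interval of values of $e\cdot\eta$. That zone of the sphere is connected because $d\ge3$.

Suppose that a sublevel set were the union of two disjoint nonempty compact sets. A minimizer of $J$ on either part would be a local minimizer of Problem 1, and so a global one by (a). This contradicts the connectedness just proved.

For $U<\infty$, a sublevel set is the decreasing intersection of the corresponding sublevel sets of $J_N$ without a thrust bound. These are compact and connected, so their intersection is connected. Finally, a strict local minimizer is isolated in its own sublevel set, and is therefore the only point of that set. $\square$

The fuel cost $\int\|u\|\,dt$ considered in [1] is not of the form (2). Planarity still has a consequence for it.

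**Corollary 1** (Planar Trajectories Suffice). *For every feasible $\hat x$ there is a feasible $x$, lying in a plane through the center, with $\|u_j\|\le\|\hat u_j\|$ for every $j$. Hence the minimum fuel cost under (3) is attained by a planar trajectory whenever (3) is feasible.*

*Proof.* Minimize $\sum_j\big[\|u_j\|^2+N(\|u_j\|^2-\|\hat u_j\|^2)_+^2\big]$ outside the ball, with no thrust bound. The minimizers are KKT points by the case $z=0$ above, which is valid in every dimension. They are therefore planar. Their costs are at most $\sum_j\|\hat u_j\|^2$, so any limit point as $N\to\infty$ has the stated properties. $\square$

### C. Global Convergence Rate

The rate is obtained by using (14) to split a step of Method 1 into separate problems, one for each active sample. The following inequality solves each of them.

**Proposition 3** (Single-Sample Inequality). *Let $e,n$ be unit vectors and $0<c\le1$. Suppose that $e\cdot n\ge c$, $e\cdot v\ge cR$, and $s=R-n\cdot v>0$. Then*

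$$s^2\le c^2\,(R-\|v\|)_+^2+(1-c^2)\,\|Rn-v\|^2.\tag{16}$$

*Proof.* Scale so that $R=1$. Direct expansion gives

$$s^2-(1-\|v\|)^2=\Big(1-\frac{\|v\|+n\cdot v}{2}\Big)\Big(\|n-v\|^2-(1-\|v\|)^2\Big),\tag{17}$$

and the last factor is nonnegative. Since $2(e\cdot n)e-n$ is a unit vector,

$$\|v\|+n\cdot v\ge2(e\cdot n)(e\cdot v)\ge2c^2.$$

This proves (16) when $\|v\|\le1$.

If $\|v\|>1$, the segment from $n$ to $v$ enters the unit ball because $s>0$, and leaves it at a point $v'\ne n$. This point satisfies the hypotheses, and the ratio $(1-n\cdot v)/\|n-v\|$ is the same for $v$ and $v'$. So (16) for $v'$ gives (16) for $v$. $\square$

**Theorem 3** (Linear Convergence to the Global Optimum). *Let $d\ge2$, and suppose that the angle $2\theta$ between $a$ and $b$ is less than $\pi$. Let $e$ be their unit bisector, put $c=\cos\theta$, and define*

$$\mathcal C=\{x\in\mathbb R^d:\ e\cdot x\ge c\max(\|x\|,R)\}.$$

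*Start Method 1 with samples in $\mathcal C$, for example on the segment $[a,b]$. Assume that the first subproblem is feasible, which is automatic if $U=\infty$. Then*

$$J(x^{(w+1)})-J^*\le\sin^2\theta\,\big(J(x^{(w)})-J^*\big)\qquad\text{for all }w\ge1,\tag{18}$$

*and the iterates converge geometrically to a global minimizer of Problem 1.*

*Proof.* The set $\mathcal C$ is closed and convex, and it contains $a$ and $b$. It is preserved by adding nonnegative multiples of unit vectors $n$ with $e\cdot n\ge c$. Let $x$ solve Problem 2 for nominal samples $\bar x_k\in\mathcal C$. We claim that $x_k\in\mathcal C$, and that

$$J(x)\le c^2J(x')+(1-c^2)J(\bar x)\tag{19}$$

whenever $\bar x$ and $x'$ are feasible for Problem 1.

First let $U=\infty$. The subproblem is feasible: add to any transfer a large multiple of $ze$, where $z\in Z$ has positive interior samples. Its constraints are linear, so it has multipliers $\lambda_k\ge0$. The solution carries the loads $\lambda_kn_k$ for the weights (6) with $\kappa=0$. By (13), $x_k\in\mathcal C$. If $\lambda=0$, then (19) follows from (7).

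Otherwise, put

$$f_k=\lambda_k\,e\cdot n_k,\qquad y_k=e\cdot x_k-cR,\qquad s_k=\frac{y_k}{e\cdot n_k},\qquad v_k=x_k-s_kn_k.$$

By Proposition 2, $y\ge Gf>0$. Applying (14) to each coordinate of $x'-x$ in (7) gives

$$J(x')-J(x)\ge\sum_k\lambda_k\Big(n_k\cdot(x_k'-x_k)+\frac{\|x_k'-x_k\|^2}{2s_k}\Big)=\sum_k\frac{\lambda_k}{2s_k}\big(\|x_k'-v_k\|^2-s_k^2\big).\tag{20}$$

The same inequality holds with $\bar x$ in place of $x'$.

Fix $k$ with $\lambda_k>0$. Then $n_k\cdot x_k=R$, so $s_k=R-n_k\cdot v_k>0$. Also $e\cdot v_k=cR$. Feasibility of $x'$ and $\bar x$ gives

$$\|x_k'-v_k\|\ge(R-\|v_k\|)_+,\qquad\|\bar x_k-v_k\|\ge\|Rn_k-v_k\|.$$

Add $c^2$ times (20) for $x'$ to $1-c^2$ times (20) for $\bar x$. Every summand is nonnegative by Proposition 3, which proves (19).

For $U<\infty$, let $x^N$ solve the subproblem with cost $J_N$ and no thrust bound. Since $J_N(x^N)\le J(x)$, these solutions are bounded, and every limit point solves the original subproblem. Hence $x^N\to x$. The claim holds for $x^N$ and $J_N$. Since $J\le J_N$, with equality at $x'$ and $\bar x$, it passes to the limit.

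Taking $x'$ optimal in (19) gives (18). By strong convexity, the squared length of each step is at most a constant times $J(x^{(w)})-J(x^{(w+1)})$. The steps therefore decay geometrically. The limit is feasible and has cost $J^*$. $\square$

**Example 2** (Sharpness of the One-Step Factor). Take $r=1$, $T=2$, $t_f=1$, $U=\infty$, the energy cost, and $\|a\|=\|b\|=R=1$, with $0<\theta<\pi/2$. Up to constants, the cost is $\|x_1-v\|^2$, where $v=a+t_1(b-a)$. Start from the feasible nominal $\bar x_1=b$. By (17), one step multiplies the gap by $1-(\|v\|+b\cdot v)/2$. This tends to $\sin^2\theta$ as $t_1\to0$, so the constant in (19) cannot be improved.

The simulations of [1] place the sphere on the straight path, which corresponds to $\theta=\pi/2$. By (13), a guess on that line never leaves it when $U=\infty$. A guess displaced to one side does reach the optimal cost, provided that jumping across the ball between two samples is too expensive.

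**Proposition 4** (Centered Obstacle). *Let $\theta=\pi/2$ and $U=\infty$, and let $e\perp a$ be a unit vector. Suppose that the initial samples lie in $\operatorname{span}(a,e)$, with $e\cdot x_k^{(0)}>0$. Suppose also that no feasible trajectory with all samples on $\mathbb Ra$ has cost at most $J(x^{(1)})$. Then $J(x^{(w)})-J^*=O(1/w)$.*

*Proof.* Use the notation of the preceding proof with $c=0$. The last hypothesis excludes $\lambda=0$. By (13), the samples stay in the same plane and satisfy $y=Gf>0$.

The iterates lie in a compact sublevel set, so the same hypothesis bounds $\max_ky_k$ away from zero. The weights also range over a compact set, so the entries of $G$ lie between two positive constants. Hence every $y_k$ is bounded away from zero. From the second subproblem on, $\lambda_k$ and $1/s_k$ are therefore bounded, and

$$v_k=x_k-\frac{e\cdot x_k}{e\cdot\bar x_k}\,\bar x_k=O(\|x_k-\bar x_k\|).$$

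When $\lambda_k>0$ and $x'$ is feasible, $s_k^2-\|x_k'-v_k\|^2\le4R\|v_k\|+\|v_k\|^2$. By (20) and strong convexity, the gaps $g_w=J(x^{(w)})-J^*$ satisfy $g_{w+1}^2\le C(g_w-g_{w+1})$ for a constant $C$. This recursion gives $g_w=O(1/w)$. $\square$

## V. Other Obstacles and Boundary Conditions

### A. Other Convex Obstacles

**Theorem 4** (Characterization of the Ball). *Fix the dynamics (1) and the time $t_f$, and take $d=3$, $U=\infty$, and the energy cost. Let $K$ be a compact convex set with nonempty interior that is not a ball. There are $a,b\notin K$ such that, on every sufficiently fine grid, Problem 1 with the constraints $x_k\notin\operatorname{int}K$ has a local minimizer that is not global.*

*Proof.* *Step 1: a shadow that is not a disc.* Suppose that every planar orthogonal projection of $K$ were a disc. The even part of the support function would be constant on each great circle, and hence on the sphere. The odd part would be linear on each plane, and hence linear. Then $K$ would be a ball. So there is a unit vector $e$ such that $K'=\Pi K$ is not a disc, where $\Pi$ projects onto $e^\perp$.

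*Step 2: two separate exits from the shadow.* We find a closed disc with center $o\in\operatorname{int}K'$ and radius $s$ whose part outside $\operatorname{int}K'$ is a disjoint union of nonempty compact sets $A_1,A_2$, with

$$d_1<d_2<s,\qquad d_i=\operatorname{dist}(o,A_i).$$

Start with the Steiner point $o$ of $K'$, which is interior [15]. Let $g$ be the support function of $K'-o$ on the unit circle, and let $s$ be its mean. The nonzero function $g-s$ is orthogonal to $1$, $\cos$, and $\sin$. It has at least four sign changes, since otherwise a trigonometric polynomial of degree at most one would share its signs (the Sturm–Hurwitz argument). So there are directions $n_1,\dots,n_4$ in cyclic order with

$$g(n_1),g(n_3)<s<g(n_2),g(n_4).$$

For $i=2,4$, choose $q_i\in\operatorname{int}K'$ with $n_i\cdot(q_i-o)>s$. The directions $n$ with $n\cdot(q_i-o)>s$ form an arc on which $g>s$. This arc contains both $n_i$ and the direction of $q_i-o$. Hence the segments $[o,q_2]$ and $[o,q_4]$, which lie in $\operatorname{int}K'$, cut the disc into two sectors that separate $o+g(n_1)n_1$ from $o+g(n_3)n_3$. These two points lie on supporting lines of $K'$. This gives $A_1$ and $A_2$ with $d_1\le d_2<s$.

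If $d_1=d_2$, move $o$ a little toward a nearest point of $A_1$, and reduce $s$ by the same amount. The new disc lies in the old one, and now $d_1<d_2<s$.

*Step 3: a fast pass.* Let $H$ be defined like $Z$, but with arbitrary square-integrable inputs and the norm $\|z\|_H^2=\int u[z]^2dt$. Its unit ball is uniformly bounded and equicontinuous. Any input can be approximated in $L^2$ by step inputs on fine grids with the same terminal state: average it over the intervals and correct the small terminal error by controllability.

It follows that the profiles $\alpha$ in (13) converge uniformly to the continuous-time minimum-energy profile. That profile is analytic and nondecreasing, so it is strictly increasing. Let $t^*$ be the time at which it equals $\frac12$, and put

$$\Gamma=\max\{z(t^*):z\in H,\ \|z\|_H\le1\}>0.$$

Take $a=o-Le$ and $b=o+Le$. Write a trajectory as $x=x^0+h$ with $h\in Z^3$, so that $J(x)=J(x^0)+\frac12\|h\|_H^2$. Let $\mathcal S$ be the compact sublevel set of feasible trajectories with $\Gamma\|h\|_H\le s$. On $\mathcal S$,

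$$\|\Pi x(t^*)-o\|\le\Gamma\|h\|_H\le s.\tag{21}$$

Fix $\epsilon>0$ with $3\epsilon<\min\{d_2-d_1,\ s-d_2,\ \operatorname{dist}(A_1,A_2)\}$. We choose $\tau$ small, then $L$ large, and then the grid fine. For $\Gamma\|h\|_H\le s$, the height $e\cdot x(t)$ equals $L(2\alpha(t)-1)+O(1)$. It therefore lies in the height range of $K$ only when $|t-t^*|<\tau$.

We claim that $\Pi x(t^*)$ is within $\epsilon$ of $A_1\cup A_2$ for every $x\in\mathcal S$. The points of the disc at distance at least $\epsilon$ from $A_1\cup A_2$ form a compact subset of $\operatorname{int}K'$. Each is therefore the projection of the center of a ball in $K$ of some fixed radius $\delta>0$. Suppose that $\Pi x(t^*)$ is such a point. At some time $t$ with $|t-t^*|<\tau$, the trajectory reaches the height of the corresponding center. By equicontinuity of $h$, it is then within $\delta/2$ of that center. With $L$ fixed and the grid fine, the nearest sample lies in $\operatorname{int}K$, which contradicts feasibility.

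Hence $\mathcal S$ splits into disjoint compact sets $\mathcal S_1$ and $\mathcal S_2$, according to which $A_i$ is near $\Pi x(t^*)$.

Both parts are nonempty. Before choosing $\tau$, pick $q\notin K'$ within $\epsilon$ of a point of $A_i$ nearest to $o$. Take $z\in Z$ with $z(t^*)=1$ and $\Gamma\|z\|_H$ close to one, and set $h=z\,(q-o)$. For $|t-t^*|<\tau$, the projection of $x$ is outside $K'$. At other times its height is outside the range of $K$. Thus $x\in\mathcal S_i$, with $\Gamma\|h\|_H\le d_i+2\epsilon$.

A minimizer of $J$ on $\mathcal S_2$ is a local minimizer of the whole problem. By (21), it has $\Gamma\|h\|_H\ge d_2-\epsilon>d_1+2\epsilon$, so it is not global. $\square$

In dimension two, the shadow of a disc is an interval, and Step 3 applies with $o$ off center. The hypothesis $d\ge3$ in Theorem 2 is therefore necessary.

### B. A Moving Start

**Example 3** (A Twisted Optimum). Theorems 1 and 2 both fail if the initial velocity may be nonzero. Take $\ddot x=u$, five unit time steps, the energy cost, $R=1$, and $U=\infty$. Parametrize trajectories by points $\beta_0,\dots,\beta_6$, with

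$$x_k=\tfrac12(\beta_k+\beta_{k+1}),\qquad\dot x(t_k)=\beta_{k+1}-\beta_k,\qquad k=0,\dots,5.$$

The boundary states fix $\beta_0,\beta_1,\beta_5,\beta_6$, and (5) reads

$$\beta_{i-2}-4\beta_{i-1}+6\beta_i-4\beta_{i+1}+\beta_{i+2}=\tfrac12(p_{i-1}+p_i),\qquad i=2,3,4.$$

With $e_1,e_2,e_3$ the standard basis, set

$$\beta_3=\big(-\tfrac3{17},\tfrac{61}{68},\tfrac{70}{187}\big),\quad\beta_2=2e_2-\beta_3,\quad\beta_4=2e_3-\beta_3,\quad\beta_1=2e_1-\beta_2,$$

$$\beta_0=15\beta_3+\big(\tfrac{42}5,-\tfrac{115}6,-2\big),\qquad\beta_5=\beta_6=-15\beta_3+\big(-2,\tfrac{65}6,\tfrac{90}{11}\big).$$

Then $x_k=e_k$ for $k=1,2,3$, and the second coordinates of $x_0,x_4,x_5$ are less than $-1$. Substitution shows that $x$ is a KKT point with $\mu=(\frac45,\frac53,\frac4{11},0)$. It ends at rest and spans $\mathbb R^3$.

Let $\nu=(\frac52,6,\frac{11}2)$. The trajectory $z=\nu\cdot x$ has parameters $(0,0,5,7,4,0,0)$. It therefore belongs to $Z$, has positive interior samples, and carries the loads $\mu_kz_k$. By (14), $(*)$, and (15), $x$ is optimal, and every minimizer has the form $x+z\zeta$ with $\|e_k+z_k\zeta\|=1$ for $k=1,2,3$. This leaves only $\zeta=0$ and $\zeta=-2\nu/\|\nu\|^2$. The minimizers are thus $x$ and its mirror image in the plane $\nu^\perp$, which contains the boundary data.

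Now replace $\beta_0$ by $\beta_0+\epsilon\nu$. The constraints on the free parameters are unchanged. Up to a constant, the cost gains the term $\epsilon\,\nu\cdot u_0$, which equals $\pm5\epsilon$ at the two minimizers. For small $\epsilon\ne0$, a local minimizer persists near each, and their costs differ.

The linear rate survives more generally. For the energy cost with $U=\infty$, the proof of Theorem 3 uses the boundary states only through the condition $x_k^0\in\mathcal C$, where $x^0$ is the obstacle-free optimum. Some $e$ and $c>0$ satisfy this condition whenever the center lies outside the convex hull of the samples of $x^0$. Method 1 started from $x^0$ then converges to the global optimum with factor $1-c^2$.

## VI. Conclusion

For rest-to-rest motion of an integrator chain past one ball, every stationary trajectory is planar. In three dimensions and without a thrust bound, the unused direction removes all nonglobal local minimizers. For the energy cost, no other convex body has this property for all endpoints and grids. When the straight line misses the center and its subproblem is feasible, the tangent iteration approaches the global optimum with factor $\sin^2\theta$, whatever the grid, the order of the dynamics, and the thrust bound.

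The results concern linear dynamics and avoidance at the grid times. They do not cover several obstacles, the full nonlinear quadrotor model, or the local minimizers of the fuel cost.
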